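# The Optimal Error for Clustering under Approximation Stability at All Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an efficient algorithm can recover a clustering when all near-optimal solutions are known to be nearly correct. Call an instance $\kappa$-conditioned if every solution of cost $(1+\delta)\mathsf{OPT}$ misclassifies at most a fraction $\kappa\delta$ of the points. Balcan, Blum and Gupta asked whether this property, with $\kappa=1$, suffices to compute a near-optimal solution. They also asked whether their error bound $O(\varepsilon/\alpha)$ under $(1+\alpha,\varepsilon)$-approximation stability can be improved. Under the randomized Exponential Time Hypothesis, both answers are negative. For metric $k$-median with given candidate prototypes, the optimal polynomial-time error is exactly $\min\{1,2\kappa/e\}$. For metric $k$-means, the optimal error in fixed-parameter time is exactly $\min\{1,8\kappa/e\}$. Lower bounds of the same order hold when the prototypes are data points, and, assuming only $\mathrm{NP}\ne\mathrm{RP}$, for Euclidean $k$-means. The main tool is a set system with a hidden perfect cover in which all other sets behave like independent random sets.

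## 1. Introduction

### 1.1. The gap between certifying a clustering and finding one

Objectives such as $k$-median and $k$-means are proxies. One minimizes them in the hope that a cheap solution groups the data correctly. In favorable cases this hope becomes an inequality: a solution with relative optimality gap $\delta$ has misclassification rate $p\le\kappa\delta$. The inequality vouches for a good solution once it has been found. It does not say how to find one, and both objectives are NP-hard to approximate closely.

Balcan, Blum and Gupta [4] showed that such an assumption can be exploited directly. Suppose that $\alpha\le1$ and that every $(1+\alpha)$-approximate solution has error at most $\varepsilon$. Then error $O(\varepsilon/\alpha)$ is achievable in polynomial time, even when a $(1+\alpha)$-approximation is not.

They left two linked questions open. The first is whether the ratio $\varepsilon/\alpha$ is intrinsic. The second concerns instances, say of $k$-median, that are $(1+\varepsilon,\varepsilon)$-stable for all $\varepsilon>0$ at once: can one then compute a near-optimal solution of any kind? Their bound is vacuous in this case, although the optimum is unique and the objective grows linearly with the distance from it. Both questions lead to the following one.

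*If $p\le\kappa\delta$ holds for every solution, what is the smallest misclassification rate that an efficient algorithm can guarantee?*

### 1.2. Our contribution: An exact computational threshold

We show that, in the worst case, the inequality gives an algorithm no advantage. An optimal strategy is to run the best general approximation algorithm and apply the inequality to its output.

A standard hardness reduction controls all solutions of an unsatisfiable instance. Here we must control all solutions of a *satisfiable* instance. The control must also have small relative error, down to solutions that differ from the optimum in a single prototype. The contribution has four parts.

*1. The optimal error.* With given candidate prototypes, the optimal error on $\kappa$-conditioned instances is
$$
\min\{1,2\kappa/e\}\ \text{ for $k$-median},\qquad \min\{1,8\kappa/e\}\ \text{ for $k$-means}
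$$
(Corollary 3.5). The lower bounds are new, and they allow the running time to depend arbitrarily on $k$. The upper bounds follow from known approximation algorithms, which run in polynomial time for $k$-median and in fixed-parameter time for $k$-means.

*2. Stability at all scales is not enough.* At $\kappa=1$, no efficient algorithm can guarantee an error of $73\%$ for $k$-median, or $99\%$ for $k$-means. If the prototypes are data points, the figures are $36\%$ and $99\%$. Nor can the objective be nearly optimized, however small $\kappa$ is.

*3. The ratio $\varepsilon/\alpha$ is intrinsic.* The bound of [4] is optimal up to an absolute constant, for all fixed $\alpha\le1$ and $\varepsilon>0$ (Corollary 5.1).

*4. Euclidean data.* For $k$-means with unrestricted centers in $\mathbb R^d$, error $\Omega(\min\{1,\kappa\})$ is unavoidable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5.2).

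### 1.3. Related work

Three lines of research bear on these results. The first proves that low cost implies low error. Meilă [18] gives spectral conditions for $k$-means. Li and Cao [17] obtain a linear bound, up to additive terms, under geometric separation, and call its slope a condition number. We use their name for the slope. Lemma 3.2 also uses their device of charging a uniform loss increment to each point that crosses a margin.

A second line asks whether stability makes clustering tractable; see [6] for a critical survey. Besides the bound above, [4] and [3] give stronger guarantees when all clusters are large. The authors of [4] also show, by padding with isolated points, that the objective remains hard to approximate under single-scale stability. That argument gives neither stability at finer scales nor an error lower bound above $\varepsilon$. Hardness is known for other stability notions and objectives [5, 7]. The closest such result is that of Friggstad, Khodamoradi and Salavatipour [12] on perturbation-resilient Euclidean $k$-means. It rests on a hypothesis later proved by Paradise [20], which is also the starting point of our Euclidean result.

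A third line concerns worst-case approximation. The barriers $1+2/e$ and $1+8/e$ come from Feige's coverage construction [11] and the metric of Guha and Khuller [13]. Cohen-Addad et al. [10] attain both ratios in fixed-parameter time and prove them optimal there under Gap-ETH. A recent preprint [19] attains $1+2/e+\eta$ in polynomial time. These lower bounds do not provide stable instances. We show that the same barriers persist on instances with arbitrarily small condition number.

Our reduction adapts several known tools: witness isolation [22], the Hadamard-code verifier [2] in the vector-valued form of Guruswami et al. [14], and a hashed variant of Feige's partition systems. Lemma A.3 is a low-error agreement theorem in the tradition of [21]. We prove it directly, using the idea of conditioning on one point and its value [8, 15].

### 1.4. Organization

Section 2 fixes the model. Section 3 derives the main lower bound from a rigid set system, and Section 4 specializes it to common objectives. Section 5 treats single-scale stability and Euclidean data. Section 6 discusses what remains open. Appendix A constructs the set system, and Appendix B proves the Euclidean result.

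## 2. Framework and computational setup

### 2.1. Objectives and prototype models

Write $[m]=\{1,\dots,m\}$. An instance consists of a finite metric space $(\mathcal X,d)$, data points $x_1,\dots,x_n\in\mathcal X$ (repetitions allowed), a set $\Theta\subseteq\mathcal X$ of candidate prototypes, and an integer $k$. Its size is $N=n+|\mathcal X|$.

A *solution* is a partition $\mathcal C=(C_1,\dots,C_k)$ of $[n]$ together with prototypes $\theta\in\Theta^k$. Parts may be empty and prototypes may repeat. Its cost is
$$
\mathcal L(\mathcal C,\theta)=\sum_{j=1}^k\sum_{i\in C_j}d(x_i,\theta_j)^z,
$$
where $z=1$ for $k$-median and $z=2$ for $k$-means.

In the *facility model*, $\Theta$ is an arbitrary part of the input. In the *medoid model*, $\mathcal X=\Theta$ is the set of data points. The relevant *loss increment* is
$$
\Delta=3^z-1\ \text{ (facility model)},\qquad \Delta=2^z-1\ \text{ (medoid model)}.
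$$

### 2.2. Optimality gap, misclassification and stability

Let $\mathsf{OPT}>0$ be the minimum cost. The *gap* of a solution is $\delta=\mathcal L(\mathcal C,\theta)/\mathsf{OPT}-1$. Its *error* relative to a benchmark partition $\mathcal C^*$ is
$$
p=\min_{\pi}\frac1n\sum_{j=1}^k|C_j^*\setminus C_{\pi(j)}|,
$$
where $\pi$ ranges over the permutations of $[k]$.

**Definition 2.1 (Stability).** An instance with benchmark $\mathcal C^*$ is *$(1+\alpha,\varepsilon)$-approximation stable* if every solution with $\delta\le\alpha$ has $p\le\varepsilon$. It is *$\kappa$-conditioned* if every solution has $p\le\kappa\delta$.

Thus $\kappa$-conditioned means $(1+\alpha,\kappa\alpha)$-approximation stable for all $\alpha>0$. Our bounds are continuous in the parameters, so requiring $p<\varepsilon$ would not change them.

### 2.3. Algorithms and the complexity assumption

An algorithm is *efficient* if it runs in time $F(k)N^{O(1)}$ for some function $F$, possibly using randomness. This includes all polynomial-time algorithms. It *guarantees* a property on a class if its output has the property with probability at least $2/3$ on every instance of the class. Algorithms may depend on the constants $\kappa,\alpha,\varepsilon$.

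**Assumption 2.2 (Randomized ETH).** There is $c_0>0$ such that no bounded-error randomized algorithm decides 3-SAT in time $O(2^{c_0\nu_0})$, where $\nu_0$ is the number of variables plus the number of clauses.

By the sparsification lemma [16], this is equivalent to the usual form, which counts only variables.

## 3. Main results

### 3.1. A rigid set system

For a subset $A$ of a finite set $V$, write $\operatorname{vol}(A)=|A|/|V|$.

**Proposition 3.1 (Rigid set systems).** *Let Assumption 2.2 hold, and fix $\zeta\in(0,1/100]$ and $c\ge1$. There are an integer $k_0\ge1/\zeta$ and a class of set systems with the following properties. Each system has a ground set $V$ and an indexed family $\mathcal F$ of subsets. The family is divided into $k_0$ groups $\mathcal F_u$, $u\in U$, and each group has one hidden planted member $S_u^*$.*

*(i) The planted members partition $V$ into equal parts, and $|\mathcal F|+k_0\le\zeta|V|/k_0$.*

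*(ii) Let $O$ be a union of $tk_0$ planted members, and let $T$ be a union of $wk_0$ non-planted members, where $w\le t$. Then*
$$
\operatorname{vol}(T)\le1-e^{-w}+\zeta w,\qquad
\operatorname{vol}(O\cap T)\le t\operatorname{vol}(T)+\zeta t. \tag{1}
$$

*(iii) No randomized algorithm running in time $O(|V|^c)$ guarantees a partition of $V$ that agrees with the planted partition on at least $\zeta|V|$ points, under some one-to-one matching of parts.*

*Sketch.* We encode the unique Boolean solution of a hard linear system as a linear map. The members of a group are the locally valid views of this map on a small subspace. An agreement theorem shows that incorrect views are almost never consistent with one another. Hashing turns this inconsistency into near-independence of the corresponding sets. The complete proof is in Appendix A.

Independent random sets of volume $1/k_0$ would satisfy (1) on average. Here (1) holds for every choice of sets, and the error terms shrink with the number of sets chosen.

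### 3.2. From sets to clusterings

Fix $\rho\in(0,1]$, $K\ge1$ and a system from Proposition 3.1. Put $n_0=|V|$ and $k=\lceil k_0/\rho\rceil$. The metric space consists of a *core* $V\cup\mathcal F$ and $k-k_0$ *auxiliary locations*. Each auxiliary location carries $n_0/k_0$ data points and lies at distance $R=\lceil2(K+1)n_0\rceil$ from everything else.

- *Facility model.* The core data points are the elements of $V$. The candidates are the members of $\mathcal F$ and the auxiliary locations. For $x\in V$ and $S\in\mathcal F$, set $d(x,S)=1$ if $x\in S$, and $d(x,S)=3$ otherwise. All other pairs of distinct core points are at distance $2$.
- *Medoid model.* Every core point is a data point. Set $d(x,S)=1$ if $x\in S$, and put distinct members of the same group at distance $1$. All other pairs of distinct core points are at distance $2$.

Both are metrics. In the first, a violation would require two steps of length $1$ between points at distance $3$, but two such steps return to the same side of the core.

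The benchmark prototypes are the planted members and the auxiliary locations. The benchmark cluster of each consists of all data points within distance $1$ of it. These clusters partition the data.

In a given solution, call a data point *far* if its distance to its assigned prototype exceeds $1$, and *near* otherwise. Let $\chi n_0$ be the number of far points.

**Lemma 3.2 (Cost of far points).** *The benchmark is optimal. Every solution with $\delta<K$ uses all auxiliary locations as prototypes and satisfies $\chi\le(1+\zeta)\delta/\Delta$.*

*Proof.* The benchmark costs $L_0=n_0$ in the facility model and $L_0=n_0+|\mathcal F|-k_0$ in the medoid model. In both cases $L_0\le(1+\zeta)n_0$. A solution that omits an auxiliary location costs at least $R\ge(K+1)L_0$.

Any other solution has at most $k_0$ prototypes in the core, so at least $L_0$ core data points pay at least $1$. A far core point pays at least $1+\Delta$, and a far auxiliary point pays at least $R^z\ge\Delta$. The cost is therefore at least $L_0+\Delta\chi n_0$. All three claims follow. ∎

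**Lemma 3.3 (Aggregate misclassification).** *Every solution that uses all auxiliary locations satisfies*
$$
np\le n_0\,\chi\,\bigl(\min\{e,\,2+3\chi\}+22\zeta\bigr).
$$

*Proof.* For each benchmark prototype that the solution uses, choose one cluster with that prototype and call it *primary*. Match each primary cluster to the corresponding benchmark cluster, and complete the matching arbitrarily. A near point in a primary cluster is then correctly classified.

Suppose that $tk_0$ planted members are unused, and let $O$ be their union. Exactly $tk_0$ clusters are not primary. If $t=0$, only far points can be misclassified, and the claim holds. Assume from now on that $t\ge1/k_0$.

Let $sk_0$ of the non-primary clusters repeat a benchmark prototype. Let $wk_0$ be the number of non-planted members of $\mathcal F$ in use, and let $T$ be their union. Then $w+s\le t\le1$.

In the medoid model, call a point *exceptional* if it belongs to $\mathcal F$ or is an element of $V$ used as a prototype. In the facility model no point is exceptional. By Proposition 3.1(i), there are at most $\zeta n_0/k_0\le\zeta tn_0$ exceptional points.

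Every non-exceptional point of $O\setminus T$ is far. By (1) and $e^{-w}\ge1/e$,
$$
\chi\ge t\bigl(1-\operatorname{vol}(T)-2\zeta\bigr)\ge t(e^{-w}-3\zeta)\ge te^{-w}(1-3e\zeta). \tag{2}
$$

A near, non-exceptional point in a non-primary cluster lies either in $T$ or in a benchmark cluster whose prototype is repeated. Each benchmark cluster has at most $n_0/k_0$ non-exceptional points. Put $g(t)=(e^t-1)/t$. Using $1+s\le e^{s}\le e^{t-w}$, we obtain
$$
\frac{np}{n_0}-\chi\le\operatorname{vol}(T)+s+\zeta t\le 1+s-e^{-w}+2\zeta t\le te^{-w}\bigl(g(t)+2e\zeta\bigr). \tag{3}
$$

On $(0,1]$ we have $g(t)\le\min\{e-1,1+t\}$. Since $\zeta\le1/100$, combining (2) and (3) gives
$$
\frac{np}{n_0}-\chi\le\chi\,\frac{g(t)+2e\zeta}{1-3e\zeta}\le\chi\bigl(g(t)+22\zeta\bigr).
$$
Finally, (2) implies $t\le3\chi$, so $1+g(t)\le\min\{e,2+3\chi\}$. ∎

### 3.3. General lower bound

**Theorem 3.4 (Stable but hard instances).** *Let Assumption 2.2 hold. Fix either model, $z\in\{1,2\}$, $\rho\in(0,1]$, $K\ge1$, $\eta>0$ and $c\ge1$. There are an integer $k$ and a class of instances with $k$ clusters such that:*

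*(a) every solution with gap $\delta<K$ satisfies*
$$
p\le(1+\eta)\,\frac{\rho\,\delta}{\Delta}\,\min\Bigl\{e,\;2+\frac{3\delta}{\Delta}\Bigr\};
$$

*(b) no randomized algorithm running in time $O(N^c)$ guarantees error at most $\rho-\eta$.*

*Proof.* Apply Proposition 3.1 with $\zeta=\min\{\eta/14,1/100\}$ and exponent $\max\{c,3\}$, and form the instances of Section 3.2. They satisfy $n_0/\rho\le n\le n_0(1/\rho+2\zeta)$, and hence
$$
\rho-2\zeta\le n_0/n\le\rho .
$$
Lemmas 3.2 and 3.3 now give (a) with the factor $(1+\zeta)(1+12\zeta)\le1+\eta$.

For (b), a partition with error at most $\rho-\eta$ correctly classifies at least $n_0-(\rho-3\zeta)n\ge\zeta n_0$ points of $V$. The instance has size $O(|V|)$ and can be built in time $O(|V|^3)$ without knowing the planted members. Restricting the algorithm's output to $V$ would therefore contradict Proposition 3.1(iii). ∎

*Remark 1 (Distinct points).* If repeated data points are not allowed, give each auxiliary point its own location and its own cluster. The proofs are unchanged. The number of clusters then grows with $N$, and the lower bounds hold for polynomial-time algorithms.

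### 3.4. The optimal error

We use two known algorithms for the facility model, each for any fixed $\eta>0$. Theorem 1 of [10] gives approximation ratio $1+(3^z-1)/e+\eta$ in time $F(k)N^{O(1)}$, for $z\in\{1,2\}$. The preprint [19] gives ratio $1+2/e+\eta$ for $z=1$ in deterministic polynomial time on finite rational metrics. Only the last sentence of part (ii) below depends on [19].

**Corollary 3.5 (Optimal error).** *Let Assumption 2.2 hold, and fix $\kappa,\eta>0$. The following hold on $\kappa$-conditioned instances.*

*(i) In either model, no efficient algorithm guarantees error at most $\min\{1,\Delta\kappa/e\}-\eta$.*

*(ii) In the facility model, an efficient algorithm guarantees error at most $\min\{1,\Delta\kappa/e\}+\eta$. For $k$-median, polynomial time suffices.*

*(iii) In either model, no efficient algorithm guarantees gap at most $\Delta/e-\eta$.*

*Proof.* For (i), apply Theorem 3.4 with $\eta/2$ in place of $\eta$ and with
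$$
\rho=\frac{\min\{1,\Delta\kappa/e\}}{1+\eta/2},\qquad K=\max\{1,1/\kappa\}.
$$
If $\delta<K$, part (a) gives $p\le\kappa\delta$. If $\delta\ge K$, then $p\le1\le\kappa\delta$. So the instances are $\kappa$-conditioned. Moreover, $\rho-\eta/2\ge\min\{1,\Delta\kappa/e\}-\eta$. An algorithm with running time $F(k)N^c$ takes time $O(N^c)$ on this class, so part (b) applies.

For (ii), run the cited algorithm with accuracy $\eta/\kappa$ and use $p\le\kappa\delta$.

For (iii), decreasing $\kappa$ only shrinks the class, so assume $\kappa\le e/\Delta$. A gap of at most $\Delta/e-\eta$ would give error at most $\Delta\kappa/e-\kappa\eta$, contrary to (i). ∎

### 3.5. Interpretation of the constants

Suppose a solution replaces a fraction $t$ of the planted prototypes with distinct wrong ones. The proof of Lemma 3.3 compares two effects.

- *Visible errors.* At least about $te^{-t}$ of the ground set is left uncovered. The objective charges $\Delta$ for each such point.
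- *Invisible errors.* Up to about $1-e^{-t}$ of the ground set is covered by a wrong prototype. These points can be misassigned at no cost.

The ratio of all errors to visible errors is thus at most about $1+(e^t-1)/t$. This increases from $2$ near the optimum to $e$ when every prototype is wrong. The value $e$ governs stability at all scales, and the value $2$ governs stability at a single small scale.

## 4. Examples

The table lists the lower bounds of Corollary 3.5.

| Objective | Model | Unavoidable error | Value at $\kappa=1$ | Matching algorithm |
|---|---|---|---|---|
| $k$-median | facility | $\min\{1,2\kappa/e\}$ | $0.735\ldots$ | polynomial time |
| $k$-means | facility | $\min\{1,8\kappa/e\}$ | $1$ | fixed-parameter time |
| $k$-median | medoid | $\min\{1,\kappa/e\}$ | $0.367\ldots$ | up to a constant factor |
| $k$-means | medoid | $\min\{1,3\kappa/e\}$ | $1$ | up to a constant factor |

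*The question of Balcan, Blum and Gupta.* The column $\kappa=1$ describes instances that are $(1+\varepsilon,\varepsilon)$-approximation stable for every $\varepsilon>0$. No efficient algorithm guarantees a nearly correct partition on them. By Corollary 3.5(iii), none guarantees a nearly optimal cost either. The medoid rows show that this does not depend on forbidding data points as prototypes or on adding external candidates.

*A phase transition.* In the facility model, an efficient algorithm can guarantee error bounded away from $1$ exactly when $\kappa<e/2$ for $k$-median, and exactly when $\kappa<e/8$ for $k$-means. The transition is purely computational, since exhaustive search has zero error for every finite $\kappa$.

## 5. Extensions

### 5.1. Stability at a single scale

**Corollary 5.1 (The ratio $\varepsilon/\alpha$ is intrinsic).** *Let Assumption 2.2 hold, and fix $\alpha,\varepsilon,\eta>0$. In either model, no efficient algorithm guarantees error at most $\rho^*-\eta$ on $(1+\alpha,\varepsilon)$-approximation stable instances, where*
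$$
\rho^*=\min\Bigl\{1,\ \frac{\Delta}{\min\{e,\,2+3\alpha/\Delta\}}\cdot\frac{\varepsilon}{\alpha}\Bigr\}.
$$

*Proof.* Apply Theorem 3.4 with $\eta/2$ in place of $\eta$, with $K=1+\alpha$, and with $\rho=\rho^*/(1+\eta/2)$. The bound in (a) increases with $\delta$ and is at most $\varepsilon$ at $\delta=\alpha$. So the instances are stable, and (b) gives the claim. ∎

In every case $\rho^*\ge\min\{1,\varepsilon/(e\alpha)\}$. As $\alpha\to0$ in the facility model, the coefficient of $\varepsilon/\alpha$ tends to $1$ for $k$-median and to $4$ for $k$-means.

### 5.2. Euclidean $k$-means

Now let the data lie in $\mathbb R^d$, with $d$ part of the input and $\Theta=\mathbb R^d$. This problem has a fixed-parameter approximation scheme (see [10] for references), so we consider polynomial time.

**Theorem 5.2 (Euclidean lower bound).** *There is an absolute constant $c_*>0$ with the following property. For every fixed $\kappa>0$, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm guarantees error at most $c_*\min\{1,\kappa\}$ on $\kappa$-conditioned instances of Euclidean $k$-means.*

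*Sketch.* We convert a stable formula from [20] into a bounded-degree graph with a robustly unique partition into $k$ cliques. We embed the graph so that the excess cost controls the number of points in clusters that are not cliques. The complete proof is in Appendix B.

Taking $\kappa=\varepsilon/\alpha$ shows that the ratio $\varepsilon/\alpha$ is intrinsic for Euclidean data as well.

## 6. Discussion

A condition number converts optimization accuracy into classification accuracy. Our results show that it also converts the hardness of optimization into hardness of classification, and in the facility model it does so with no loss.

The hard instances in that model are perfectly balanced and use a fixed number of clusters. That number is large, however, so each cluster holds a tiny fraction of the data. This is consistent with the positive results of [3, 4] for large clusters, and it shows that their size assumptions cannot simply be dropped.

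Several constants are not determined here. We do not claim sharpness in the medoid model, whose approximability behaves differently from that of the facility model [1]. The Euclidean and single-scale bounds are tight only up to constant factors. For $k$-means, the matching algorithm we use needs fixed-parameter time. It would also be of interest to obtain the sharp constants from $\mathrm{NP}\ne\mathrm{RP}$ alone.

## Appendix A. Proofs for Section 3 (the rigid set system)

Fix $\zeta\in(0,1/100]$. Put $\gamma=\zeta^4/25$, and let $q$ be a prime with $q\ge10^5/\gamma^4$. Write $\mathbb F=\mathbb F_q$. An integer $\ell$ will be chosen at the end. It is important that $q$ does not depend on $\ell$.

### A.1. A hard problem with a unique solution

**Lemma A.1.** *Let Assumption 2.2 hold, and put $c_1=c_0/3$. Consider systems $M\sigma=b$, with $M\in\mathbb F^{\nu\times\nu}$, that have exactly one solution $\sigma^*\in\{0,1\}^\nu$. No randomized algorithm running in time $O(2^{c_1\nu})$ guarantees to find $\sigma^*$.*

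*Proof.* Take a 3-SAT formula. For each clause introduce two new Boolean variables $y,y'$, and require the sum of the clause's three literals to equal $1+y+y'$. Both sides lie in $\{0,1,2,3\}$, so equality in $\mathbb F$ is equality in $\mathbb Z$. The system has $\nu\le2\nu_0$ variables. Its set $Z$ of Boolean solutions is nonempty exactly when the formula is satisfiable.

Following [22], choose $j\in[\nu+1]$ at random and append $j$ uniformly random affine equations. If $Z\neq\emptyset$, some $j$ satisfies $m:=|Z|q^{-j}\in(1/(2q),1/2]$. The elements of $Z$ survive pairwise independently. For this $j$, exactly one survives with probability at least $m-m^2\ge1/(4q)$.

Gaussian elimination either detects inconsistency or leaves at most $\nu$ equations, which we pad with zero rows. Run the supposed algorithm within its time bound and check its output. Repeating the whole procedure $O(q\nu)$ times decides the formula in time $O(2^{c_0\nu_0})$, a contradiction. ∎

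Fix such a system. After adding variables constrained to be zero, assume $\nu=\ell h$. Put $G=\mathbb F^h$, and let $\circ$ denote the coordinatewise product on $G$. Split $\sigma^*$ and $b$ into blocks $\sigma_i^*,b_i\in G$, and split $M$ into $h\times h$ blocks $M_{ij}$, for $i,j\in[\ell]$.

### A.2. Encoding and local views

Let $\Lambda$ be the $\mathbb F$-vector space with basis $X_i,Y_{ij},Z_{ijl}$, for $i,j,l\in[\ell]$. Define a linear map $f^*:\Lambda\to G$ by
$$
f^*(X_i)=\sigma_i^*,\qquad f^*(Y_{ij})=\sigma_i^*\circ\sigma_j^*,\qquad f^*(Z_{ijl})=M_{ij}\sigma_l^*.
$$
A *seed* is a triple $\omega=(\beta,\beta',\mu)\in\mathbb F^\ell\times\mathbb F^\ell\times\mathbb F^{\ell\times\ell}$. It determines six vectors of $\Lambda$:
$$
Q_1=\sum_i\beta_iX_i,\qquad Q_2=\sum_j\beta_j'X_j,\qquad Q_3=\sum_{i,j}\beta_i\beta_j'Y_{ij},
$$
$$
Q_4=\sum_i\beta_iY_{ii},\qquad Q_5=\sum_{i,j,l}\mu_{ij}\beta_lZ_{ijl},\qquad Q_6=\sum_{i,j}\beta_iZ_{ijj}.
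$$
The seed *accepts* $(v_1,\dots,v_6)\in G^6$ if
$$
v_3=v_1\circ v_2,\qquad v_4=v_1,\qquad v_5=\Bigl(\sum_{i,j}\mu_{ij}M_{ij}\Bigr)v_1,\qquad v_6=\sum_i\beta_ib_i.
$$
It accepts a linear map $f:\Lambda\to G$ if it accepts $(f(Q_1),\dots,f(Q_6))$.

**Lemma A.2.** *Every seed accepts $f^*$. Any other linear map is accepted by at most a fraction $2/q$ of the seeds.*

*Proof.* For a linear map $f$, put $\sigma_i=f(X_i)$. Each of the four conditions says that a $G$-valued polynomial in $\omega$, of degree at most $2$, vanishes. The coefficients of these polynomials are, respectively,
$$
f(Y_{ij})-\sigma_i\circ\sigma_j,\qquad f(Y_{ii})-\sigma_i,\qquad f(Z_{ijl})-M_{ij}\sigma_l,\qquad \sum_jf(Z_{ijj})-b_i.
$$
They all vanish for $f^*$. Conversely, if they all vanish, then $\sigma$ is Boolean and $M\sigma=b$, so $\sigma=\sigma^*$ and $f=f^*$. For any other $f$, some coordinate of some polynomial is nonzero, and the Schwartz–Zippel lemma applies. ∎

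Let $U$ be the set of tuples $u=(\omega,r_1,\dots,r_5)$ with $r_j\in\Lambda$. Put $k_0=|U|$. This number exceeds $1/\zeta$ and does not depend on $h$. Define
$$
A_u:\mathbb F^{11}\to\Lambda,\qquad A_ua=\sum_{i=1}^6a_iQ_i+\sum_{j=1}^5a_{6+j}r_j.
$$
A *label* of $u$ is a linear map $\varphi:\mathbb F^{11}\to G$ whose values on the first six basis vectors are accepted by $\omega$. The *planted label* is $\varphi_u^*=f^*A_u$.

Call the last five coordinates of $a$ its *tail*. We use two elementary facts.

- **(F1)** If some fixed vectors have linearly independent tails and $u$ is uniform, their images under $A_u$ are independent, uniform on $\Lambda$, and independent of $\omega$.
- **(F2)** Up to five independent uniform vectors have linearly dependent tails with probability at most $(1+q+\dots+q^4)/q^5\le2/q$.

### A.3. Wrong labels are mutually inconsistent

We use the linearity test of [9] in the following form. Let $\psi$ be a map between finite abelian groups with $\Pr[\psi(y)+\psi(y')\ne\psi(y+y')]\le\epsilon<1/6$. Then $\psi$ differs from some homomorphism on at most a fraction $2\epsilon$ of its domain. Since $q$ is prime, homomorphisms $\Lambda\to G$ are linear.

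**Lemma A.3 (Rigidity).** *Let $P:\Lambda\to G$ be any function. Call $u$ bad if it has a label $\varphi\ne\varphi_u^*$ with $\Pr_{a\in\mathbb F^{11}}[\varphi(a)=P(A_ua)]\ge\gamma$. Then at most a fraction $\gamma$ of $U$ is bad.*

*Proof.* Fix such a label $\varphi_u$ for each bad $u$. Draw $u\in U$ and $a,a',a''\in\mathbb F^{11}$ independently and uniformly, and put $\lambda=A_ua$. Let $\mathcal E$ be the event that $u$ is bad and $\varphi_u(a)=P(\lambda)$. Since $\Pr[\mathcal E]\ge\gamma\Pr[u\text{ is bad}]$, it suffices to prove $\Pr[\mathcal E]\le\gamma^2$.

*Step 1: Recover the label from one point.* For $\lambda,y\in\Lambda$, call $v\in G$ a *popular slope* at $(\lambda,y)$ if
$$
P(\lambda+ty)=P(\lambda)+tv
$$
for at least $\gamma q/2$ values $t\in\mathbb F$. Let $\psi_\lambda(y)$ be a popular slope if one exists, and $0$ otherwise. We claim that
$$
\Pr\bigl[\mathcal E\text{ and }\psi_\lambda(A_ua')\ne\varphi_u(a')\bigr]\le\frac{14}{\gamma^2q}. \tag{4}
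$$

Fix a bad $u$. The vectors $a+ta'$, $t\in\mathbb F$, are uniform and pairwise independent. By Chebyshev's inequality, $\varphi_u$ agrees with $P(A_u\,\cdot)$ on at least $\gamma q/2$ of them, except with probability $4/(\gamma q)$. When this happens and $\mathcal E$ holds, $\varphi_u(a')$ is a popular slope at $(\lambda,A_ua')$.

It remains to bound the probability of two distinct popular slopes. By (F1) and (F2), we may treat $(\lambda,A_ua')$ as a uniform pair at an additive cost of $2/q$. Generate such a pair as $(\lambda_0+t_0y,\,y)$, with $\lambda_0,y,t_0$ uniform. Fix $\lambda_0$ and $y$, and consider the affine maps $\mathbb F\to G$ that agree with $t\mapsto P(\lambda_0+ty)$ at $\gamma q/2$ or more points.

Two distinct affine maps agree at most once. If there were $J=\lceil4/\gamma\rceil$ such maps, their agreement sets would cover at least $J\gamma q/2-J^2/2>q$ points. So there are at most $4/\gamma$ of them. Two popular slopes force two of these maps to meet at $t_0$, which happens for at most $8/\gamma^2$ values of $t_0$. Adding $4/(\gamma q)$, $2/q$ and $8/(\gamma^2q)$ proves (4).

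By Markov's inequality, outside a set of pairs $(u,a)$ of probability at most $1400/(\gamma^2q)$, the event $\mathcal E$ implies
$$
\Pr_{a'}\bigl[\psi_\lambda(A_ua')\ne\varphi_u(a')\bigr]\le0.01. \tag{5}
$$

*Step 2: Compare local and global averages.* For any family of functions $I_\lambda:\Lambda^2\to\{0,1\}$,
$$
\mathbb E_{u,a}\Bigl(\mathbb E_{a',a''}I_\lambda(A_ua',A_ua'')-\mathbb E_{y,y'}I_\lambda(y,y')\Bigr)^2\le\frac2q. \tag{6}
$$
To see this, expand the square using two independent copies of $(a',a'')$, and condition on these four vectors and on $a$. If the five tails are independent, the product of the two centered terms has mean zero by (F1). Otherwise the product is at most $1$, and (F2) applies.

Let $f_\lambda$ be a linear map closest to $\psi_\lambda$. It depends only on $P$ and $\lambda$. Apply (6) to the indicators of
$$
\psi_\lambda(y)+\psi_\lambda(y')\ne\psi_\lambda(y+y')\qquad\text{and}\qquad\psi_\lambda(y)\ne f_\lambda(y).
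$$
Outside a set of pairs $(u,a)$ of probability at most $4\cdot10^4/q$, both local averages are within $0.01$ of their global values.

*Step 3: Identify the label with a global map.* Suppose that $\mathcal E$ holds and that $(u,a)$ avoids both exceptional sets. Since $\varphi_u$ is linear, (5) shows that the first local average is at most $0.03$. The global one is then at most $0.04$. By the linearity test, $\psi_\lambda$ and $f_\lambda$ differ on at most a fraction $0.08$ of $\Lambda$, so the second local average is at most $0.09$.

Together with (5), this shows that the linear maps $\varphi_u$ and $f_\lambda A_u$ agree on at least a fraction $0.9$ of $\mathbb F^{11}$. Hence they are equal. Because $\varphi_u$ is a non-planted label, $f_\lambda\ne f^*$ and $\omega$ accepts $f_\lambda$.

*Step 4: Conclude.* Unless the tail of $a$ is zero, $\lambda$ is independent of $\omega$. By Lemma A.2, the conclusion of Step 3 has probability at most $2/q+q^{-5}\le3/q$. Therefore
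$$
\Pr[\mathcal E]\le\frac{1400}{\gamma^2q}+\frac{40003}{q}\le\frac{10^5}{\gamma^2q}\le\gamma^2. \qquad ∎
$$

### A.4. Proof of Proposition 3.1

*Construction.* Let $E\subset\mathbb F^{11}$ be the set of vectors with nonzero tail, and put
$$
\mathcal N(\lambda)=\{(u,a)\in U\times E:A_ua=\lambda\}.
$$
By (F1), each $\mathcal N(\lambda)$ has size $k_0|E|/|\Lambda|$. So a uniform element of $\mathcal N(\lambda)$, for uniform $\lambda$, is uniform on $U\times E$.

The ground set $V$ consists of $\lceil2k_0^2q^{11h}/\zeta\rceil$ copies of each triple
$$
(\lambda,\xi,H),\qquad\lambda\in\Lambda,\quad\xi\in G,\quad H:\mathbb F\to\mathcal N(\lambda).
$$
The group $\mathcal F_u$ has one member $S_{u,\varphi}$ for each label $\varphi$ of $u$. A triple belongs to $S_{u,\varphi}$ if
$$
H\bigl(\langle\xi,\varphi(a)\rangle\bigr)=(u,a)\quad\text{for some }a\in E.
$$
We call $a$ a *witness* and $\langle\xi,\varphi(a)\rangle$ its *bucket*. A witness necessarily satisfies $A_ua=\lambda$. The planted member is $S_u^*=S_{u,\varphi_u^*}$.

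For fixed $u,\varphi,a$, and conditionally on any $\xi$, the vector $a$ is a witness with probability $1/(k_0|E|)$. In particular, every member has volume at most $1/k_0$. For distinct labels $\varphi,\varphi'$, at most a fraction $2/q$ of $E$ lies in the kernel of $\varphi-\varphi'$. Hence
$$
\Pr_{a\in E,\ \xi\in G}\bigl[\langle\xi,\varphi(a)\rangle=\langle\xi,\varphi'(a)\rangle\bigr]\le3/q. \tag{7}
$$

*Step 1: Property (i).* A triple lies in $S_u^*$ exactly when $H(j^*)$ has first component $u$, where $j^*=\langle\xi,f^*(\lambda)\rangle$. So the planted members partition $V$ into equal parts. Since $|\mathcal F|\le k_0q^{11h}$, the number of copies gives the size bound.

For the next two steps, let $O$ be the union of $S_u^*$ over $u\in D$, where $|D|=tk_0$. Let $T$ be the union of $S_{u,\varphi}$ over a set $W$ of $wk_0$ non-planted pairs, where $w\le t$. Note that $\operatorname{vol}(T)\le w$.

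*Step 2: The volume of $T$.* For $v\in G$, let $m_\lambda(v)$ be the fraction of $(u,a)\in\mathcal N(\lambda)$ such that $\varphi(a)=v$ for some $(u,\varphi)\in W$. Put
$$
w(\lambda)=\sum_vm_\lambda(v),\qquad m(\lambda)=\max_vm_\lambda(v).
$$
Then $\mathbb E\,w(\lambda)\le w$. Let $P(\lambda)$ attain the maximum, and apply Lemma A.3 to $P$. If $u$ is not bad, each of its non-planted labels agrees with $P(A_u\,\cdot)$ on at most a fraction $2\gamma$ of $E$. Hence
$$
\mathbb E\,m(\lambda)=\Pr_{u\in U,\,a\in E}\bigl[\varphi(a)=P(A_ua)\text{ for some }(u,\varphi)\in W\bigr]\le\gamma+2\gamma w\le3\gamma.
$$

Fix $\lambda$ and $\xi$. For $j\in\mathbb F$, let $\pi_j$ be the fraction of $(u,a)\in\mathcal N(\lambda)$ such that $\langle\xi,\varphi(a)\rangle=j$ for some $(u,\varphi)\in W$. Then $\pi_j\le\sum_{v:\langle\xi,v\rangle=j}m_\lambda(v)$. The values of $H$ are independent, so the conditional probability of avoiding $T$ is
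$$
\prod_j(1-\pi_j)\ge e^{-\sum_j\pi_j}-\sum_j\pi_j^2\ge e^{-w(\lambda)}-\sum_j\pi_j^2.
$$
The first inequality follows by replacing the factors one at a time and using $0\le e^{-x}-(1-x)\le x^2$. Two distinct values $v$ share a bucket with probability $1/q$, so
$$
\mathbb E_\xi\sum_j\pi_j^2\le w(\lambda)m(\lambda)+w(\lambda)^2/q.
$$
It follows that
$$
\Pr[\text{not in }T\mid\lambda]\ge e^{-w(\lambda)}-\sqrt\gamma-\frac{m(\lambda)}{\sqrt\gamma}-\frac1{\gamma q}.
$$
Indeed, the preceding bounds give this when $w(\lambda)\le\gamma^{-1/2}$, and otherwise the right side is negative. Averaging and applying Jensen's inequality yields
$$
\operatorname{vol}(T)\le1-e^{-w}+5\sqrt\gamma=1-e^{-w}+\zeta^2.
$$
This proves the first inequality in (1) when $w\ge\zeta$. When $w<\zeta$, use $\operatorname{vol}(T)\le w\le1-e^{-w}+w^2/2$.

*Step 3: The overlap of $O$ and $T$.* Write $T=T_0\cup T_1$. Points of $T_0$ have a witness, for some pair in $W$, whose bucket is $j^*$. Points of $T_1$ have one with a different bucket. Applying (7) with $\varphi'=\varphi_u^*$ gives $\operatorname{vol}(T_0)\le3w/q$.

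Given $(\lambda,\xi)$, membership in $O$ depends only on $H(j^*)$, while membership in $T_1$ depends only on the other values of $H$. The conditional probability of $O$ is the fraction of $(u,a)\in\mathcal N(\lambda)$ with $u\in D$. Put
$$
\tau(\lambda)=\Pr[T_1\mid\lambda],\qquad\bar\tau(u)=\mathbb E_{a\in E}\,\tau(A_ua).
$$
Then $\operatorname{vol}(O\cap T_1)=\mathbb E_u[\mathbf 1_D(u)\bar\tau(u)]$ and $\mathbb E\,\bar\tau=\operatorname{vol}(T_1)$.

Two independent elements of $E$ have proportional tails with probability at most $q^{-4}$. Also $\operatorname{Var}\tau\le\mathbb E\,\tau\le w$. So (F1) gives $\operatorname{Var}\bar\tau\le wq^{-4}$. By the Cauchy–Schwarz inequality,
$$
\operatorname{vol}(O\cap T)\le t\operatorname{vol}(T_1)+\frac{\sqrt{tw}}{q^2}+\frac{3w}q\le t\operatorname{vol}(T)+\frac{4t}q.
$$
Since $4/q\le\zeta$, this completes property (ii).

*Step 4: Members of one group are nearly disjoint.* Let $\varphi\ne\varphi'$ be labels of $u$, and consider a point with witnesses $a$ for $\varphi$ and $a'$ for $\varphi'$. If the two buckets coincide, then $a=a'$. By (7), such points have volume at most $3/(qk_0)$.

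If the buckets differ, two independent values of $H$ are prescribed. Summing over $a,a'$, such points have volume at most
$$
\frac{|E|^2}{|\Lambda|\,|\mathcal N(\lambda)|^2}=\frac{|\Lambda|}{k_0^2}\le\frac1{qk_0}.
$$
Writing $n_1=|V|/k_0$, we conclude that
$$
|S_{u,\varphi}\cap S_{u,\varphi'}|\le4n_1/q. \tag{8}
$$

*Step 5: Decode a weakly correlated partition.* Suppose a partition of $V$ has disjoint parts $\hat C_u$, possibly empty, with $\sum_u|\hat C_u\cap S_u^*|\ge\zeta|V|$. The decoder is not told this matching. Call $u$ *recovered* if
$$
|\hat C_u\cap S_u^*|\ge\zeta n_1/3\qquad\text{and}\qquad|\hat C_u|\le3n_1/\zeta.
$$
The indices failing the first condition contribute at most $\zeta|V|/3$ to the sum. At most $\zeta k_0/3$ indices fail the second, and they also contribute at most $\zeta|V|/3$. So at least $\zeta k_0/3$ indices are recovered.

List all pairs $(u,\varphi)$ for which some part $C$ has $|C|\le3n_1/\zeta$ and $|C\cap S_{u,\varphi}|\ge\zeta n_1/3$. The list contains $(u,\varphi_u^*)$ for every recovered $u$. For given $C$ and $u$, fewer than $J=\lceil18/\zeta^2\rceil$ labels qualify. Otherwise (8) and $q\ge2J^2$ would give
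$$
|C|\ge J\zeta n_1/3-2J^2n_1/q>3n_1/\zeta.
$$
At most $3k_0/\zeta$ parts are large enough to qualify. The list therefore has at most $3k_0^2J/\zeta$ entries, a bound independent of $h$.

For each subset of the list, solve the linear equations $fA_u=\varphi$ for a linear map $f:\Lambda\to G$. If a solution exists, take one and test whether $(f(X_i))_{i\le\ell}$ is a Boolean solution of $M\sigma=b$.

A proper subspace of $\Lambda$ contains $r_1$ for at most a fraction $1/q<\zeta/3$ of the indices $u$. So the images of $A_u$, over the recovered $u$, span $\Lambda$. The subset consisting of their planted labels therefore determines $f=f^*$, and the procedure finds $\sigma^*$.

*Step 6: Property (iii).* For fixed $q$ and $\ell$, we have $|V|=O(q^{12h})$. Suppose an algorithm as in (iii) exists. Building the system, running the algorithm and decoding take time $O(q^{c'h})$, where $c'$ depends only on $c$. Choose $\ell>c'(\log_2q)/c_1$. Since $h=\nu/\ell$, the total time is $O(2^{c_1\nu})$, contrary to Lemma A.1. ∎

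## Appendix B. Proofs for Section 5 (Euclidean $k$-means)

We use the following result, stated as Hypothesis 1 in [12] and proved in [20].

**Theorem B.1 (Paradise).** *There are constants $B,s_0,\varepsilon_0>0$ such that every language in NP has a randomized polynomial-time reduction to CNF formulas with at most $B$ variables per clause and at most $B$ clauses per variable, with the following properties.*

- *For a no-instance, every assignment violates at least a fraction $\varepsilon_0$ of the clauses.*
- *For a yes-instance, with inverse-polynomial probability the formula is stable. This means that it has a unique satisfying assignment $\sigma^*$, and that an assignment at relative Hamming distance $r$ from $\sigma^*$ violates at least a fraction $s_0r$ of the clauses.*

**Proof of Theorem 5.2.** Discard variables that occur in no clause; a stable formula has none. Constants in $O(\cdot)$ depend only on $B$ and $s_0$. Steps 2–4 assume that the formula is stable.

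*Step 1: The graph and its embedding.* Let $i$ range over variables, $c$ over clauses, and $\tau$ over the satisfying assignments to the variables of $c$. The vertices are the *anchors* $a_i,a_c,a_{c,\tau}$, together with vertices $e_{c,\tau}$ and $(i,c,b)$, for $i\in c$ and $b\in\{0,1\}$. Place a clique on each of the sets
$$
\{a_i\}\cup\{(i,c,b):c\ni i\},\qquad\{a_{c,\tau}\}\cup\{(i,c,1-\tau_i):i\in c\},
$$
$$
\{a_{c,\tau},e_{c,\tau}\},\qquad\{a_c,e_{c,\tau}\}.
$$
Let $n_0$ be the number of vertices and $k_0$ the number of anchors. Let $L\ge2$, with $L=O(1)$, bound the degrees.

Map each vertex to the indicator vector of its incident edges, adding private coordinates so that it has exactly $L$ ones. The squared distance between distinct vertices is $2L-2$ if they are adjacent and $2L$ otherwise. A cluster of $j\ge1$ vertices, with $\bar e$ ordered pairs of distinct non-adjacent vertices, therefore has centroid cost
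$$
(L-1)(j-1)+\bar e/j.
$$
If the cluster is not a clique, then
$$
\bar e/j\ge\max\{2/j,\ j-1-L\}\ge\frac{j}{2(L+1)^2}. \tag{9}
$$

*Step 2: The benchmark.* For each variable $i$, take the set of the first type with $b=\sigma_i^*$. For each clause $c$, take the sets of the second and fourth types for $\tau=\sigma^*|_c$, and the sets of the third type for all other $\tau$. These $k_0$ cliques partition the vertices. By the cost formula they are optimal, and $\mathsf{OPT}=(L-1)(n_0-k_0)$.

*Step 3: The error is linear in the gap.* Consider a solution with $k_0$ clusters and gap $\delta$. By (9), the number $m$ of vertices in non-clique clusters is $O(\delta n_0)$.

Call a cluster *good* if it is a clique containing an anchor. Call a vertex *bad* if its cluster is not good. Anchors are pairwise non-adjacent, so at least $k_0-m$ clusters are good. A clique has at most $L+1$ vertices, so at most $(L+2)m$ vertices are bad.

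Set $\sigma_i=1$ if the cluster of $a_i$ contains some $(i,c,1)$, and $\sigma_i=0$ otherwise. Call a clause $c$ *clean* if no vertex carrying the index $c$ is bad, and consider such a clause.

The vertices $e_{c,\tau}$ are pairwise non-adjacent, so at most one lies with $a_c$. Every other $e_{c,\tau}$ lies with $a_{c,\tau}$, whose cluster then contains no vertex $(i,c,b)$. For each $i\in c$, the vertices $(i,c,0)$ and $(i,c,1)$ are non-adjacent, so at least one of them lies with an anchor $a_{c,\tau}$.

Hence there is a single $\tau$ with the following properties: $e_{c,\tau}$ lies with $a_c$, and for all $i\in c$, the vertex $(i,c,1-\tau_i)$ lies with $a_{c,\tau}$ and $(i,c,\tau_i)$ lies with $a_i$. The cluster of $a_i$ is then a clique. Since $(i,c,0)$ is never adjacent to $(i,c',1)$, we get $\sigma_i=\tau_i$. Thus $\sigma$ satisfies every clean clause.

By stability, $\sigma$ and $\sigma^*$ differ in $O(m)$ variables. So all but $O(m)$ clauses are clean and have $\sigma|_c=\sigma^*|_c$. Match each good cluster to the benchmark cluster with the same anchor. All vertices of those clauses are then correctly classified, as is every $a_i$ that is not bad. At most $K_1\delta n_0$ vertices are therefore misclassified, for a constant $K_1\ge1$.

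*Step 4: Adjust the condition number.* Let $n=\lceil n_0\max\{1,K_1/\kappa\}\rceil$. Add $n-n_0$ points, each equal to $R$ times a new unit vector, where $R$ is the least integer with $R^2\ge2(1+1/\kappa)Ln_0$. Give each its own benchmark cluster, so that $k=k_0+n-n_0$.

If a new point shares a cluster with another point, the cost is at least $R^2/2$, and so $\kappa\delta\ge1$. Otherwise Step 3 applies to the remaining $k_0$ clusters and gives $p\le K_1\delta n_0/n\le\kappa\delta$. The instance is $\kappa$-conditioned.

*Step 5: Decode.* A partition with error at most $c_*\min\{1,\kappa\}$ misclassifies at most $2c_*K_1n_0$ points. For each variable $i$, fix a clause $c_i\ni i$. Set $\hat\sigma_i=1$ exactly when $a_i$ and $(i,c_i,1)$ share a cluster. If both vertices are correctly classified, then $\hat\sigma_i=\sigma_i^*$.

So $\hat\sigma$ violates at most $2c_*K_1Bn_0$ clauses. Since $n_0$ is at most a constant times the number of clauses, this is less than a fraction $\varepsilon_0$ when $c_*$ is a small enough absolute constant.

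Run the reduction and the supposed algorithm within its time bound, and accept if $\hat\sigma$ violates less than a fraction $\varepsilon_0$ of the clauses. A no-instance is never accepted, and a yes-instance is accepted with inverse-polynomial probability. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎
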